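\documentclass[english,Conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\good}{\texttt{g}}
\newcommand{\bad}{\texttt{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\rc}{\mathrm{rc}}

\begin{document}
\title{On the Optimality of Random Block Codes, Constant Term Included, over Ergodic Gilbert-Elliott Channels with Receiver State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-sensitive links are often dimensioned with the error probability of a random code standing in for that of the best code.
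Published converse bounds leave a gap of constant order between the two.
This article closes the gap for Markov-modulated binary symmetric channels whose state is known at the receiver and whose crossover probabilities lie in $(0,1/2)$ and are not all equal, the Gilbert-Elliott channel being the main example.
Under a mild positivity condition on a fixed irreducible transition matrix, no code carries more than $o(1)$ nats beyond a random code at a given average error probability.
At fixed rates between the critical rate and capacity, no code improves on the random-coding error probability by more than a factor $1+o(1)$.
In the nonlattice case, this gives the constant term of the maximal log code size and the exact prefactor of the minimal error probability, with their dependence on the boundary states.
For two states, the $o(1)$ statement survives slow mixing at a fixed ratio of transition probabilities, provided that the expected number of transitions per block diverges.
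The proof shows that the most likely codewords of an arbitrary code are, in the limit, either identical or conditionally independent near the state transitions.
\end{abstract}

\section{Introduction}

A link that serves real-time traffic has to work with codewords of limited length.
Its queueing behavior depends on the actual probability of decoding failure and on how this probability varies with the channel state at the edges of a block.
Capacity and error exponents are too coarse to supply these numbers.

Hamidi-Sepehr, Chamberland and Pfister~\cite{HCP12,HCP14} obtained them for random codes.
They derived a Gallager-type bound that keeps track of the initial and final states, and they evaluated the ensemble error probability of the Gilbert-Elliott channel~\cite{Gilbert,Elliott} with the state known at the receiver.
Such expressions were then used to select rates and block lengths~\cite{HPC13}.
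They are fundamental limits only if no other code does better.
This article examines whether that is so.

For memoryless channels, the question goes back to Elias~\cite{Elias} and Dobrushin~\cite{Dobrushin}, who showed for symmetric channels that random coding and sphere packing agree up to a constant factor above the critical rate; see also~\cite{AW}.
Honda~\cite{Honda} found the exact asymptotics of the random-coding side.
At a fixed error probability, the dispersion is known for memoryless channels~\cite{PPV10} and for the Gilbert-Elliott channel~\cite{PPV11}.
Moulin~\cite{Moulin} located the constant term of the maximal log code size of regular memoryless channels within an interval of one nat or more.
For the Gaussian channel, Taricco~\cite{Taricco} recently narrowed the interval to Euler's constant $\gamma\approx0.577$, and he reports a draft that lowers the equal-energy converse by about $0.05$ nats.
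The obstacle is geometric.
Sphere packing allows decoding regions of total measure one to fill the output space, whereas randomly placed regions fill a fraction $1-e^{-1}$.
Hoehner and Kur~\cite{HK} proved that $1-e^{-1}$ is asymptotically the best fraction for antipodal families of $e^{o(\sqrt d)}$ congruent spherical caps in dimension $d$, a range that excludes positive rates.

We prove that, on finite-state fading channels, the random-coding side of the gap is the correct one.
The channels have binary symmetric components, with crossover probabilities in $(0,1/2)$ that are not all equal, and the receiver knows the state.
Theorem~\ref{thm:main} states that the error probability of every code is at least that of the random ensemble, minus a remainder whose coefficient vanishes as the number of transitions between two states of different quality grows.
For a fixed irreducible chain in which these transitions can occur and both states can persist, the remainder is negligible both at fixed error probability and between the critical rate and capacity.
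Under a nonlattice condition, Theorems~\ref{thm:fixed} and~\ref{thm:exponent} then give the optimal performance explicitly.
Sphere packing turns out to be loose by exactly $\gamma$ nats in the first regime and by a factor $\Gamma(1-\rho)$ in the second, where $\rho$ is Gallager's parameter.
Theorem~\ref{thm:slow} treats slowly mixing Gilbert-Elliott channels.

Our method regards the likelihoods of the codewords as a particle system whose law does not change when one channel use is resampled.
This viewpoint, and the passage to an exchangeable limit, are borrowed from work on competing particles and spin glasses~\cite{RA,AA,Panchenko}.
The characterization theorems of~\cite{RA,AA} assume independent or Gaussian increments, whereas the increments here are set by an arbitrary code.
Fading is what makes them tractable.
Next to a state transition, a channel use can be resampled to four different likelihood ratios, and we show that invariance under all four excludes any partial correlation between likely codewords.

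The argument needs two distinct states and a growing number of transitions.
It does not cover a single binary symmetric channel or a receiver without state information.
When the expected number of transitions per block is held fixed, as in the rare-transition regime of~\cite{HCP12}, it shows that the gap is small if this number is large, but not that the gap is zero.

\section{Modeling and Converse Bound}

The state sequence $\underline S=(S_1,\ldots,S_N)$ is a Markov chain on a finite set, with transition probabilities $P(s'|s)$ and a given initial state $s_0$.
It is independent of the input.
Inputs and outputs take values in $\{\pm1\}$, and the $n$th input is flipped with probability $\varepsilon_{S_n}$, independently given the states.

\begin{assumption}\label{as:channel}
The receiver knows $\underline S$ and the transmitter does not.
Every state has $0<\varepsilon_s<1/2$, and two states $\good$ and $\bad$ satisfy $\varepsilon_\good<\varepsilon_\bad$.
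\end{assumption}

The Gilbert-Elliott channel has only these two states, with $P(\bad|\good)=\alpha$ and $P(\good|\bad)=\beta$.
Independent states give memoryless symmetric channels with quantized soft outputs.

A code is any list of words $x_1,\ldots,x_M\in\{\pm1\}^N$.
We write $P_{\mathrm e}$ for its average error probability under maximum-likelihood decoding; it does not depend on how ties are broken.
The superscript $\rc$ denotes the exact average over codes with independent uniform symbols.
As in~\cite{HCP12}, $P_{\mathrm e|u}$ is the error probability given that $\underline S$ lies in a set $u$, and $P_{\mathrm e,s_N|s_0}$ is the probability of failing and ending in state $s_N$.
Logarithms are natural.

For $\rho>-1$, let
\[
G_s(\rho)=2^{-\rho}\left(\varepsilon_s^{\frac1{1+\rho}}+(1-\varepsilon_s)^{\frac1{1+\rho}}\right)^{1+\rho},
\]
and let $\mathbf A(\rho)$ be the matrix with entries $P(s'|s)G_{s'}(\rho)$.
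In our indexing, the known upper bound reads as follows.

\begin{theorem}[{\cite{HCP12}, after \cite[Section~5.9]{Gallager}}]\label{thm:known}
For $0\le\rho\le1$,
\[
P^{\rc}_{\mathrm e,s_N|s_0}\le M^\rho\left[\mathbf A(\rho)^N\right]_{s_0s_N}.
\]
\end{theorem}

Our converse rests on the next statement.
It says that a weighted code leaves at least as much of the output space uncovered as a Poisson process with the same mean.
Let $\mathcal D=\{\pm\mu_\good,\pm\mu_\bad\}$, and let $q$ be a symmetric distribution on $\mathcal D$.
The triple $(\mu_\good,\mu_\bad,q(\mu_\good))$ ranges over a compact subset $\Theta$ of the region $0<\mu_\bad<\mu_\good<1$, $0<q(\mu_\good)<1/2$.

\begin{proposition}\label{prop:poisson}
For every $B>0$ and $\delta\in(0,1)$, there is a $K_0=K_0(B,\delta,\Theta)$ with the following property.
Let $K\ge K_0$, and let $x_i\in\{\pm1\}^K$ be finitely many words.
Let $a_i>0$ be random weights such that $\E\#\{i:a_i>t\}\le B/t$ for all $t>0$.
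Let $D_1,\ldots,D_K$ be i.i.d.\ with law $q$ and independent of the weights, and put
\begin{align*}
W_i&=a_i\prod_{k=1}^K(1+x_{ik}D_k),\\
\Lambda&=\E\big[\#\{i:W_i>1-\delta\}\ \big|\ |D_1|,\ldots,|D_K|\big].
\end{align*}
Then $\Pr(\max_iW_i<1)\ge\E e^{-\Lambda}-\delta$.
\end{proposition}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:structure}.
\end{IEEEproof}

To apply the proposition, we need channel uses whose states are independent.
Call an even time $n$ with $2\le n<N$ \emph{pivotal} if $S_{n-1}=\good$, $S_n\in\{\good,\bad\}$ and $S_{n+1}=\bad$.
A \emph{skeleton} is a set of state sequences obtained by fixing the pivotal times and the states at all other times.
Given a skeleton of positive probability, the pivotal states are i.i.d., with odds $P(\good|\good):P(\bad|\bad)$ in favor of $\good$.
These odds stay bounded however slowly the chain mixes.

\begin{theorem}\label{thm:main}
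Suppose Assumption~\ref{as:channel} holds, and fix $\eta>0$ and $\rho_0<1$.
There is a nonincreasing sequence $\delta_K\to0$, depending only on $\eta$, $\rho_0$ and the crossover probabilities, with the following property.
If $P(\good|\good),P(\bad|\bad)\ge\eta$ and $|\rho|\le\rho_0$, then every code satisfies
\begin{equation}\label{eq:main}
P_{\mathrm e|u}\ge P^{\rc}_{\mathrm e|u}-\delta_K\,\mathcal G_u
\end{equation}
for every skeleton $u$ of positive probability with $K$ pivotal times, where
\[
\mathcal G_u=N^{-\frac{1+\rho}2}M^\rho\,\E\Big[\prod_{n=1}^NG_{S_n}(\rho)\ \Big|\ \underline S\in u\Big].
\]
\end{theorem}
\begin{IEEEproof}
Define $\mu_s\in(0,1)$ by $\frac{1+\mu_s}{1-\mu_s}=\big(\frac{1-\varepsilon_s}{\varepsilon_s}\big)^{1/(1+\rho)}$.
The channel law is then $P(y|x,s)=\frac12G_s(\rho)(1+\mu_sxy)^{1+\rho}$.
For any set $u$ of positive probability, let $\Et$ refer to the following law.
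The sequence $\underline S$ is drawn from $u$ with probability proportional to $\Pr(\underline s)\prod_nG_{s_n}(\rho)$, and the outputs $Y_n$ are independent and uniform.
Put
\[
W_i=\frac{\sqrt N}M\prod_{n=1}^N(1+\mu_{S_n}x_{in}Y_n),\qquad n_t=\#\{i:W_i>t\},
\]
and $\Lambda_t=\Et[n_t|\underline S]$.
Given the states, the error probability is $M^{-1}$ times the sum, over all outputs, of all likelihoods except the largest.
Hence
\begin{align}
P_{\mathrm e|u}&=\mathcal G_u\,\Et\Big[\sum_iW_i^{1+\rho}-\max_iW_i^{1+\rho}\Big]\nonumber\\
&=\mathcal G_u\int_0^\infty(1+\rho)t^\rho\,\Et\big[\Lambda_t-1+\one\{n_t=0\}\big]dt.\label{eq:rep}
\end{align}

Given $\underline S$, let $\imath$ be a sum of $N$ independent terms, the $n$th equal to $\ln(1\pm\mu_{S_n})$ with probability $(1\pm\mu_{S_n})/2$.
With $\vartheta=\ln(M/\sqrt N)$, a change of measure gives
\begin{equation}\label{eq:Lambda}
\Lambda_t=\sqrt N\,\E\big[e^{-(\imath-\vartheta)}\one\{\imath-\vartheta>\ln t\}\,\big|\,\underline S\big]\le B/t.
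\end{equation}
The inequality holds with a uniform constant $B$ because, by the Berry-Esseen theorem, $\imath$ falls in any unit interval with probability $O(N^{-1/2})$.
In particular, $\Lambda_t$ is the same for all codes.

For the random ensemble, the conditional mean of $\one\{n_t=0\}$ is $(1-\Lambda_t/M)^M\le e^{-\Lambda_t}$.
For any code it is at least $1-\Lambda_t$.
Therefore
\[
P^{\rc}_{\mathrm e|u}-P_{\mathrm e|u}\le\mathcal G_u\int_0^\infty(1+\rho)t^\rho\,\Delta(t)\,dt,
\]
where $\Delta(t)=\Et[e^{-\Lambda_t}-\one\{n_t=0\}]\le\min\{1,B^2/t^2\}$.
The integral is bounded above uniformly, and the contribution of $t\notin[1/T,T]$ is uniformly small when $T$ is large.

Now let $u$ be a skeleton.
Under $\Et$, the variables $\mu_{S_n}Y_n$ at the pivotal times are i.i.d., with parameters in a compact set $\Theta$.
Let $a_i$ be $W_i/t$ with the pivotal factors removed.
At least $N/2$ factors remain, so the argument for \eqref{eq:Lambda} shows that these weights meet the hypothesis of Proposition~\ref{prop:poisson}, with one constant for all $t\ge1/T$.
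Write $f(t)=\Et e^{-\Lambda_t}$.
For any $\delta$ and all large $K$, we get
\[
\Delta(t)\le f(t)-f((1-\delta)t)+\delta,\qquad t\ge1/T.
\]
Since $f$ is nondecreasing with values in $[0,1]$, the integral of $f(t)-f((1-\delta)t)$ against $dt/t$ is at most $-\ln(1-\delta)$.
Choosing $T$ large and then $\delta$ small completes the proof.
\end{IEEEproof}

Replacing $\one\{n_t=0\}$ by $\max\{0,1-\Lambda_t\}$ in \eqref{eq:rep} gives the sphere-packing bound applied to each state sequence.
Theorem~\ref{thm:main} says that $e^{-\Lambda_t}$ may be used instead.

\section{Distribution of the Most Likely Codewords}\label{sec:structure}

In this section, we prove Proposition~\ref{prop:poisson} by contradiction.
We first extract a code of infinite length from a sequence of counterexamples.
We then show that its distinct words are conditionally independent, which makes it obey the Poisson bound after all.

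\subsection{A Code of Infinite Length}

A \emph{configuration} consists of a sequence $D\in\mathcal D^{\mathbb N}$ and an unordered collection of points $(W_i,x_i)\in(0,\infty)\times\{\pm1\}^{\mathbb N}$, with finitely many weights above any positive level.
Its $k$th \emph{column} is $(D_k,(x_{ik})_i)$.
Its \emph{cavity} consists of $(D_k)_{k\ge2}$ and the points $(W_i^\circ,x_i)$, where $W_i^\circ=W_i/(1+x_{i1}D_1)$.
To \emph{flip} column $k$ is to replace $D_k$ by $-D_k$ and multiply each $W_i$ by $(1-x_{ik}D_k)/(1+x_{ik}D_k)$.

\begin{lemma}\label{lem:limit}
If Proposition~\ref{prop:poisson} fails for some $B$ and $\delta$, then for some parameters in $\Theta$ there are a random configuration and a random variable $\Lambda\ge0$ such that:
\begin{enumerate}
\item[(a)] $\E\#\{i:W_i>t\}\le B/t$ for all $t>0$;
\item[(b)] their joint law is invariant under flips and under finite permutations of the columns;
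\item[(c)] $D_1$ has law $q$ and is independent of the cavity;
\item[(d)] almost surely, for every $i$, the empirical law of $(x_{ik},D_k)_{k\ge1}$ converges to $q(d)(1+xd)/2$;
\item[(e)] the count $\bar n=\#\{i:W_i\ge1\}$ satisfies $\E[\bar n|\Lambda]\le\Lambda$ and $\Pr(\bar n=0)\le\E e^{-\Lambda}-\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

Label the points by decreasing weight, ordering ties at random.
This rule ignores the columns, so they remain exchangeable.
By de Finetti's theorem~\cite{Kallenberg}, there is a random law $\Pi$ such that the columns are i.i.d.\ with law $\Pi$ given $\mathcal E=\sigma(\Lambda,(W_i)_i,\Pi)$.
We write $(D,(X_i)_i)$ for a generic column under $\Pi$.
The marginals of $\Pi$ are limits of empirical laws.
They can thus be read from the cavity, and they are unaffected by flips.
By (d), $\E_\Pi[X_i|D]=D$ and $\Pi(X_iD=d)=q(d)(1+d)$.

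For $0<\zeta\le1$, (a) gives $\E\sum_iW_i^{1+\zeta}\one\{W_i\le1\}\le2B/\zeta$.
Hence $\sum_iW_i^{1+\zeta}$ is almost surely finite, and
\begin{equation}\label{eq:tight}
\Pr\Big(\sum_iW_i^{1+\zeta}>\zeta^{-2}\Big)\to0\qquad\text{as }\zeta\to0.
\end{equation}

The dependence between two points $i\ne j$ is measured by the bounded vector $r(i,j)=(r_d)_{d\in\mathcal D}$ defined through
\begin{equation}\label{eq:r}
\Pi(X_j\ne X_i\,|\,X_iD=d)=\frac{1-d}2\,(1-r_d).
\end{equation}
Conditionally independent words have $r=(0,0,0,0)$, and identical words have $r=(1,1,1,1)$.

\subsection{Two Identities}

Fix a Borel set $\mathcal R\subset\mathbb R^4$ and $\zeta\in(0,1]$.
The \emph{neighbors} of $i$ are the points $j\ne i$ with $r(i,j)\in\mathcal R$.
Define two $\sigma$-finite measures on configurations with a marked point by
\[
\PP[f]=\E\sum_iW_if(i),\qquad\CC[f]=\E\sum_iW_i^\circ f(i),
\]
where $i$ runs over the points that have a neighbor.

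Under $\PP$, we write $\ell=\ln W_i$ and $F=\ln\sum_jW_j^{1+\zeta}$, the sum being over the neighbors of $i$.
Brackets $\langle\cdot\rangle$ denote the average over neighbors with weights proportional to $W_j^{1+\zeta}$.
Under $\CC$, the same symbols are computed from the cavity weights.
Further, let $\xi=x_{i1}x_{j1}$, $m=\langle\xi\rangle\in[-1,1]$, $\ell_d=\ln(1+d)$, and
\begin{align}
F_d&=F+\ln\langle(1+\xi d)^{1+\zeta}\rangle\nonumber\\
&=F+\ln(1+md)+O(\zeta).\label{eq:Fd}
\end{align}
For every $d\in\mathcal D$ and all nonnegative functions $\varphi$ and $h=h(r)$,
\begin{align}
&\PP[\varphi(\ell,F)]=\CC[\varphi(\ell+\ell_d,F_d)],\label{eq:I1}\\
&\PP\big[\varphi(\ell,F)\langle h\,(1-r_d)\rangle\big]\nonumber\\
&\quad=\CC\Big[\varphi(\ell+\ell_d,F_d)\frac{\langle h\,(1-\xi)\rangle}{1+md}(1+O(\zeta))\Big].\label{eq:I2}
\end{align}
The constants in \eqref{eq:Fd} and \eqref{eq:I2} depend only on $\mathcal D$.

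To obtain \eqref{eq:I1}, evaluate $\PP[\varphi(\ell,F)\one\{x_{i1}D_1=d\}]$ in two ways.
Conditioning on $\mathcal E$ gives $q(d)(1+d)$ times the left side.
Given the cavity, the event has probability $q(d)$ by (c), and on it $W_i=W_i^\circ(1+d)$ and $W_j=W_j^\circ(1+\xi d)$.
This gives $q(d)(1+d)$ times the right side.
For \eqref{eq:I2}, insert the factor $\langle h\,(1-\xi)\rangle/(1-d)$ and repeat the calculation.
By \eqref{eq:r}, the factor becomes $\langle h\,(1-r_d)\rangle$ in the first evaluation.
In the second, it becomes $\langle h\,(1-\xi)\rangle(1-d)^\zeta/\langle(1+\xi d)^{1+\zeta}\rangle$.

We record three consequences.
First, by (a) and \eqref{eq:I1}, both measures give mass at most $eB$ to every unit interval of $\ell$.
Second, let $L=\ell_{\mu_\good}-\ell_{-\mu_\good}>0$.
Comparing $d=\mu_\good$ with $d=-\mu_\good$ in \eqref{eq:I1} shows that the $\ell$-marginals of both measures are $L$-periodic.
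Third, $|F_d-F|\le c_0$ for a constant $c_0$, so the same comparison gives
\begin{equation}\label{eq:lip}
\PP(\ell\in I\pm L,\,|F|>H+2c_0)\le\PP(\ell\in I,\,|F|>H)
\end{equation}
for every interval $I$ and every $H$.

\subsection{Pairs of Codewords}

The left side of \eqref{eq:I1} does not depend on $d$.
The next lemma selects the combination of the four identities that exploits this fact.

\begin{lemma}\label{lem:four}
There are real numbers $(\omega_d)_{d\in\mathcal D}$ with $\sum_d\omega_d=\sum_d\omega_d\ell_d=0$ such that $\Psi(m)=\sum_d\omega_d\ln(1+md)$ vanishes at $m=0$ and $m=1$ and is positive elsewhere on $[-1,1]$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:four}.
\end{IEEEproof}

\begin{lemma}\label{lem:segment}
Almost surely, every $r(i,j)$ has the form $(r,r,r,r)$ with $0\le r\le1$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal R$ be a closed ball for which $\PP\ne0$.
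It suffices to show that $\mathcal R$ meets the segment in the statement, since the complement of the segment is a countable union of closed balls.

Take a smooth, compactly supported $\chi\ge0$ that equals one on $[-1,1]$.
For large $T$, periodicity gives $\CC[\chi(\ell/T)]\ge cT$ with $c>0$.
Let $\CC_T$ be the probability measure proportional to $\chi(\ell/T)\CC$, and let $g$ clip its argument to $[-T^{3/2},T^{3/2}]$.
By \eqref{eq:I1} and $\sum_d\omega_d=0$,
\begin{align*}
0={}&\CC\Big[g(F)\sum_d\omega_d\,\chi\big(\tfrac{\ell+\ell_d}T\big)\Big]\\
&+\sum_d\omega_d\,\CC\Big[\chi\big(\tfrac{\ell+\ell_d}T\big)\big(g(F_d)-g(F)\big)\Big].
\end{align*}
In the first term, the sum over $d$ is $O(T^{-2})$ by Taylor's theorem and Lemma~\ref{lem:four}, and it is supported on a set of mass $O(T)$.
This term is therefore $O(\sqrt T)$.

In the second term, the differences are bounded, and replacing $\ell+\ell_d$ by $\ell$ costs $O(1)$.
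By \eqref{eq:I1} and $O(T)$ applications of \eqref{eq:lip}, clipping occurs on a set of mass at most
\[
O(T)\,\PP\big(0\le\ell<L,\ |F|>T^{3/2}-O(T)\big)=o(T).
\]
Dividing by $\CC[\chi(\ell/T)]$ and using \eqref{eq:Fd}, we obtain
\[
\limsup_{T\to\infty}\CC_T[\Psi(m)]=O(\zeta).
\]
Next, \eqref{eq:I2} with $h=1$ and $\varphi=\chi(\ell/T)$ gives
\[
1-\bar r_d=\CC_T\Big[\frac{1-m}{1+md}\Big]+O(\zeta)+O(1/T),
\]
where $\bar r=\PP[\chi(\ell/T)\langle r\rangle]/\PP[\chi(\ell/T)]$ lies in $\mathcal R$ by convexity.
Let $T\to\infty$ and then $\zeta\to0$ along subsequences.
By Lemma~\ref{lem:four}, the law of $m$ under $\CC_T$ converges to a law on $\{0,1\}$.
If this law gives mass $r$ to the point $1$, then $\bar r\to(r,r,r,r)$, and this vector belongs to $\mathcal R$.
\end{IEEEproof}

From now on we treat $r(i,j)$ as a number.
Intermediate values correspond to words that share a fraction of their symbols and are independent elsewhere, as in a product of two codes.
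We exclude them by showing that the total weight of such neighbors would be too widely spread for \eqref{eq:tight} to hold.

\begin{lemma}\label{lem:zeroone}
Almost surely, every $r(i,j)$ equals $0$ or $1$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal R$ correspond to $\theta\le r\le1-\theta$ for some $\theta>0$, and suppose that $\PP\ne0$.
Constants below may depend on $\theta$, but not on $\zeta$.

Let $I$ be any interval of length $L$.
Apply \eqref{eq:I2} with $h=1/(1-r)$ and $\varphi=\one\{\ell\in I+\ell_d\}$.
By \eqref{eq:I1}, the left side equals $\CC(\ell\in I)$.
Thus, for all four values of $d$,
\[
\CC\Big[\one_I(\ell)\frac w{1+md}\Big]=\CC(\ell\in I)+O(\zeta),
\]
where $w=\langle(1-\xi)/(1-r)\rangle\ge1-m$.
Averaging over $d=\pm\mu$ turns the denominator into $1-m^2\mu^2$.
Subtracting the result for $\mu_\bad$ from that for $\mu_\good$ gives
\[
(\mu_\good^2-\mu_\bad^2)\,\CC[\one_I(\ell)(1-m)m^2]=O(\zeta).
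\]
The squared distance from $m$ to $\{0,1\}$ is at most $2(1-m)m^2$.
By the Cauchy-Schwarz inequality, this distance has $\CC$-integral $O(\sqrt\zeta)$ over $\{\ell\in I\}$, uniformly in $I$.

Split $\PP=\PP_0+\PP_1$, where $\PP_0=\langle1-r\rangle\PP$ and $\PP_1=\langle r\rangle\PP$.
Each part lies between $\theta\PP$ and $\PP$.
Let $\varphi=\one_I(\ell)g(F)$, with $g$ a $1$-Lipschitz function into $[0,1]$.
Equations \eqref{eq:Fd}--\eqref{eq:I2} with $h=1$, together with the estimate just proved, give
\begin{align*}
\PP_0[\varphi]&=\CC\big[\varphi(\ell+\ell_d,F)\one\{m\le\tfrac12\}\big]+O(\sqrt\zeta),\\
\PP_1[\varphi]&=\CC\big[\varphi(\ell+\ell_d,F+\ell_d)\one\{m>\tfrac12\}\big]+O(\sqrt\zeta).
\end{align*}
Write $\varphi_{a,b}(\ell,F)=\varphi(\ell-aL,F-bL)$.
Comparing $d=\mu_\good$ with $d=-\mu_\good$ yields, uniformly in $a$ and $b$,
\begin{align*}
\PP_0[\varphi_{a+1,b}]&=\PP_0[\varphi_{a,b}]+O(\sqrt\zeta),\\
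\PP_1[\varphi_{a+1,b+1}]&=\PP_1[\varphi_{a,b}]+O(\sqrt\zeta).
\end{align*}
Use the first relation $n$ times, then $\PP_0\ge\theta\PP_1$, and then the second relation $n$ times.
The result is
\begin{equation}\label{eq:shift}
\PP[\varphi_{0,n}]\ge\theta^2\,\PP[\varphi]-O(n\sqrt\zeta).
\end{equation}

Since $\PP\ne0$, we can choose $I$ and $H>0$ so that the marked points with $\ell\in I$ and a neighbor of weight at least $e^{-H/2}$ have positive mass.
These points have $F\ge-H$ for every $\zeta$.
Let $g$ rise from $0$ at $-H-1$ to $1$ at $-H$, and take $n=\lfloor\zeta^{-1/4}\rfloor$.
The right side of \eqref{eq:shift} then stays bounded away from zero as $\zeta\to0$.
On the other hand, $\varphi_{0,n}>0$ requires $F>nL-H-1$, which for small $\zeta$ implies the event in \eqref{eq:tight}.
Since $\sum_iW_i\one_I(\ln W_i)$ is integrable, $\PP[\varphi_{0,n}]\to0$.
This is a contradiction.
\end{IEEEproof}

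\subsection{Larger Sets of Codewords}

Two points with $r=1$ almost surely carry the same word.
For each distinct word, keep one point of largest weight and discard the others.
This operation commutes with flips and permutations, preserves the event $\{\bar n=0\}$, and does not increase $\bar n$.
Hence (a), (b), (d) and (e) continue to hold, and now $r=0$ for all pairs.

Let $q_2=\sum_dq(d)d^2<1$.
By \eqref{eq:r} and (d), $\E_\Pi[X_iX_j]=\E_\Pi[X_iD]=\E_\Pi[D^2]=q_2$ for $i\ne j$.
The functions $X_i-D$ are therefore orthogonal in $L^2(\Pi)$, with norm at most one.
Moreover, $\Pi(X_i\ne X_j)=(1-q_2)/2$.

\begin{lemma}\label{lem:indep}
Almost surely, the symbols $X_i$ are conditionally independent given $D$ under $\Pi$.
\end{lemma}
\begin{IEEEproof}
Suppose that any $n\ge1$ of them are conditionally independent.
Fix $d\in\mathcal D$ and $\theta>0$, and let $\mathcal T$ be the family of sets $J$ of $n+1$ points for which
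\[
\Big|\E_\Pi\Big[\one\{D=d\}\prod_{i\in J}(X_i-D)\Big]\Big|\ge\theta.
\]
Because the symbols are binary, the induction step follows if every such family is almost surely empty.

By Bessel's inequality, any $n$ points lie in at most $4^n/\theta^2$ sets of $\mathcal T$.
Put $b=(1+\zeta)n/(n+1)$.
The inequality of arithmetic and geometric means gives
\begin{align*}
U:=\sum_{J\in\mathcal T}\prod_{i\in J}W_i^b
&\le\sum_{J\in\mathcal T}\sum_{j\in J}\prod_{i\in J\setminus\{j\}}W_i^{1+\zeta}\\
&\le\frac{4^n}{\theta^2}\Big(\sum_iW_i^{1+\zeta}\Big)^n<\infty.
\end{align*}
A flip multiplies $W_i$ by $\phi_i=(1-X_iD)/(1+X_iD)$, and $\E_\Pi[\phi_i|D]=1$.
The same inequality of means gives
\[
\prod_{i\in J}\phi_i^{\frac n{n+1}}\le\frac1{n+1}\sum_{j\in J}\prod_{i\in J\setminus\{j\}}\phi_i.
\]
The right side has $\Pi$-mean one, by the induction hypothesis.
The two sides differ by at least a fixed positive amount whenever the symbols in $J$ are not all equal, an event of probability at least $(1-q_2)/2$.
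The $\phi_i$ take finitely many positive values.
So for small $\zeta$ there is a deterministic $c<1$ with $\E_\Pi\prod_{i\in J}\phi_i^b\le c$ for all $J$.

Let $U'$ be the value of $U$ after column $1$ is flipped.
The family $\mathcal T$ does not change, so $\E[U'|\mathcal E]\le cU$.
By (b), $U'$ and $U$ have the same law.
Jensen's inequality gives $\E e^{-U}=\E e^{-U'}\ge\E e^{-cU}$, which forces $U=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:poisson}]
Flip the first $T$ columns, and mark the resulting quantities with a prime.
Condition on $\mathcal E$ and $D_1,\ldots,D_T$.
By Lemma~\ref{lem:indep}, the events $\{W_i'\ge1\}$ are then independent.
Since $\E_\Pi[\sqrt{\phi_i}\,|D]=\sqrt{1-D^2}$, Markov's inequality bounds their probabilities $p_i$ by
\[
\theta_T=(1-\mu_\bad^2)^{T/2}\max_i\sqrt{W_i}.
\]
If $\theta_T\le1/2$, then
\[
\prod_i(1-p_i)\ge e^{-\sum_ip_i/(1-\theta_T)}\ge e^{-\sum_ip_i}-2\theta_T.
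\]
By (b) and (e), $\E[\sum_ip_i|\Lambda]=\E[\bar n'|\Lambda]=\E[\bar n|\Lambda]\le\Lambda$.
Jensen's inequality now gives
\[
\Pr(\bar n=0)=\Pr(\bar n'=0)\ge\E e^{-\Lambda}-\E\min\{1,2\theta_T\}.
\]
The last term vanishes as $T\to\infty$, which contradicts (e).
\end{IEEEproof}

\section{Derivation of Exact Asymptotics}

It remains to compare the remainder in \eqref{eq:main} with the error probability of the ensemble.
Let $C_s$ and $V_s$ be the mean and variance of a term of $\imath$ in state $s$; both depend on $\rho$.
Put
\[
z=\frac{\vartheta-\sum_nC_{S_n}}{\sqrt N},\qquad v_N=\frac1N\sum_nV_{S_n},
\]
and let $\mathrm n_v$ be the centered normal density of variance $v$.
We call the channel \emph{nonlattice} if the ratio of $\ln\frac{1-\varepsilon_\good}{\varepsilon_\good}$ to $\ln\frac{1-\varepsilon_\bad}{\varepsilon_\bad}$ is irrational.

\begin{lemma}\label{lem:rc}
Suppose Assumption~\ref{as:channel} holds.
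Fix $\rho\in[0,1)$, $A>0$ and $a>1$.
The following statements hold for large $N$, with constants that do not depend on $M$ or on the transition matrix.
\begin{enumerate}
\item[(i)] If $|z|\le A$, then $\Lambda_2\ge c>0$.
\item[(ii)] For $\rho=0$, we have $P^{\rc}_{\mathrm e}(M)=\Pr(\imath\le\vartheta)+O(N^{-1/2})$.
Moreover, $P^{\rc}_{\mathrm e}$ is nondecreasing in $M$, and for $M'\ge aM$,
\[
P^{\rc}_{\mathrm e}(M')-P^{\rc}_{\mathrm e}(M)\ge cN^{-1/2}\Pr(|z|\le A).
\]
\item[(iii)] If the channel is nonlattice and $t$ is fixed, then $\Lambda_t=\mathrm n_{v_N}(z)/t+o(1)$, uniformly over state sequences that spend at least a fixed fraction of the time in each of $\good$ and $\bad$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rc}.
\end{IEEEproof}

For $\epsilon\in(0,1)$ and a given $s_0$, let $M^*$ be the largest size of a code of length $N$ with $P_{\mathrm e}\le\epsilon$.
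Let $M^{\rc}$ be the largest $M$ with $P^{\rc}_{\mathrm e}(M)\le\epsilon$.
Clearly $M^*\ge M^{\rc}$.

\subsection{Fixed Transition Probabilities}

\begin{assumption}\label{as:chain}
The transition matrix is irreducible and does not depend on $N$.
The probabilities $P(\good|\good)$, $P(\bad|\good)$ and $P(\bad|\bad)$ are positive.
\end{assumption}

Let $\lambda$ and $\psi$ be the Perron eigenvalue and right eigenvector of $\mathbf A(\rho)$.
The \emph{tilted chain} has transition probabilities $[\mathbf A(\rho)]_{ss'}\psi(s')/(\lambda\psi(s))$, and it is the original chain when $\rho=0$.
With $\pi$ its stationary law, define
\begin{gather*}
R(\rho)=\sum_s\pi_sC_s,\qquad v=\sum_s\pi_sV_s,\\
v'=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{n=1}^NC_{S_n},
\end{gather*}
the variance being taken under the tilted chain.
Since $C_s=-\frac d{d\rho}\ln G_s$, we have $R(\rho)=-\frac d{d\rho}\ln\lambda$.
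Thus $R(0)$ is the capacity $C$, $R(1)$ is the critical rate, and every rate in between equals $R(\rho)$ for some $\rho\in(0,1)$.

For $\rho=0$, $\imath$ is the information density.
Its variance per symbol tends to the dispersion $V=v+v'$, and we write $\kappa$ for the limit of its third cumulant per symbol.
The initial state enters through $b(s_0)=\lim_N(\E\imath-NC)$.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:channel} and~\ref{as:chain}, for every $\epsilon\in(0,1)$ and every $s_0$,
\[
\ln M^*-\ln M^{\rc}\to0.
\]
If the channel is also nonlattice, then
\begin{align}
\ln M^*={}&NC-\sqrt{NV}\,\tau+\tfrac12\ln(2\pi vN)+b(s_0)\nonumber\\
&+\frac{\kappa(\tau^2-1)}{6V}+\frac{v\tau^2+v'}{2V}-\gamma+o(1),\label{eq:expansion}
\end{align}
where $\tau$ is the upper $\epsilon$-quantile of the standard normal law, $\gamma$ is Euler's constant, and $v,v'$ are taken at $\rho=0$.
\end{theorem}
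\begin{IEEEproof}
The chain is irreducible and aperiodic, so the number $K$ of pivotal times tends to infinity in probability.
Averaging \eqref{eq:main} over skeletons, with $\rho=0$, gives $P_{\mathrm e}\ge P^{\rc}_{\mathrm e}-o(N^{-1/2})$ uniformly over codes.

Take $M=M^{\rc}+1$ and $a>1$.
By Lemma~\ref{lem:rc}(ii) and Chebyshev's inequality, $\ln M=NC+O(\sqrt N)$, so $\Pr(|z|\le A)\ge1/2$ for a large $A$.
By the same lemma, every code of size $\lceil aM\rceil$ has $P_{\mathrm e}>P^{\rc}_{\mathrm e}(M)>\epsilon$ when $N$ is large.
Larger codes do no better, because removing the worst codewords does not increase the average error.
Hence $M^*<\lceil aM\rceil$, which proves the first claim.
The evaluation of $M^{\rc}$ is carried out in Appendix~\ref{app:expansion}.
\end{IEEEproof}

For the Gilbert-Elliott channel,
\[
b(\good)-b(\bad)=(C_\good-C_\bad)\,\frac{1-\alpha-\beta}{\alpha+\beta}.
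\]
The example of~\cite{HCP12}, with $\varepsilon_\good=0.01$, $\varepsilon_\bad=0.1$, $\alpha=0.0533$ and $\beta=0.08$, is nonlattice because $\ln99/\ln9$ is irrational.
There, starting in the good state is asymptotically worth about $1.75$ nats to the best code.

\begin{theorem}\label{thm:exponent}
Suppose Assumptions~\ref{as:channel} and~\ref{as:chain} hold.
Fix $\rho\in(0,1)$, let $M=\lceil e^{NR(\rho)}\rceil$, and let $P^*_{\mathrm e,s_N|s_0}$ be the minimum of $P_{\mathrm e,s_N|s_0}$ over all codes of this size.
For every pair of boundary states,
\[
P^*_{\mathrm e,s_N|s_0}=(1+o(1))\,P^{\rc}_{\mathrm e,s_N|s_0}.
\]
With probability tending to one, a single random code is within a factor $1+o(1)$ of all these minima.
If the channel is also nonlattice, then
\begin{equation}\label{eq:prefactor}
P^*_{\mathrm e,s_N|s_0}\sim\frac{\Gamma(1-\rho)\,M^\rho\left[\mathbf A(\rho)^N\right]_{s_0s_N}}{\rho\,(2\pi vN)^{\frac{1+\rho}2}\sqrt{1+(1+\rho)v'/v}}.
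\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $u=\{S_N=s_N\}$, which is a union of skeletons.
Then $\Pr(u)\mathcal G_u=N^{-(1+\rho)/2}M^\rho[\mathbf A(\rho)^N]_{s_0s_N}$.
Under $\Et$, the states follow the tilted chain conditioned on its final state.
For this law, $K\to\infty$ and $v_N\to v$ in probability, and $z$ converges in law to a centered normal variable $Z$ of variance $v'$.

Summing \eqref{eq:main} over the skeletons in $u$ gives $P_{\mathrm e|u}\ge P^{\rc}_{\mathrm e|u}-\mathcal G_u\Et\delta_K$, and $\Et\delta_K\to0$.
By \eqref{eq:rep},
\[
\frac{P^{\rc}_{\mathrm e|u}}{\mathcal G_u}=\Et\int_0^\infty(1+\rho)t^\rho\Big[\Lambda_t-1+\big(1-\tfrac{\Lambda_t}M\big)^M\Big]dt.
\]
The bracket is nonnegative and increasing in $\Lambda_t$, so Lemma~\ref{lem:rc}(i) bounds this ratio away from zero.
The first claim follows.
For a random code, $P_{\mathrm e|u}/P^{\rc}_{\mathrm e|u}$ has mean one and is always at least $1-o(1)$.
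It thus tends to one in probability, which gives the second claim.

The bracket is at most $\min\{B/t,B^2/t^2\}$.
For $c>0$,
\[
\int_0^\infty(1+\rho)t^\rho\big(\tfrac ct-1+e^{-c/t}\big)dt=\frac{\Gamma(1-\rho)}\rho\,c^{1+\rho}.
\]
In the nonlattice case, Lemma~\ref{lem:rc}(iii) and dominated convergence show that the ratio tends to $\rho^{-1}\Gamma(1-\rho)\,\E[\mathrm n_v(Z)^{1+\rho}]$.
Evaluating this Gaussian integral gives \eqref{eq:prefactor}.
\end{IEEEproof}

The numerator of \eqref{eq:prefactor} contains the bound of Theorem~\ref{thm:known}, and the remaining factor is the same for all boundary states.
The dependence on $s_0$ and $s_N$ that was found in~\cite{HCP12} for an upper bound is thus, under these hypotheses, the true asymptotic dependence for the best code.
For independent states, the constant agrees with Honda's formula for the ensemble~\cite{Honda}.

\begin{remark}
If $e^{-c/t}$ is replaced by $\max\{0,1-c/t\}$, the same calculations evaluate the sphere-packing bound.
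They return \eqref{eq:expansion} without the term $-\gamma$, and \eqref{eq:prefactor} without the factor $\Gamma(1-\rho)$.
\end{remark}

\subsection{The Slowly Mixing Gilbert-Elliott Channel}

The sequence $\delta_K$ does not depend on the mixing time, so the transition probabilities may vanish with the block length.

\begin{theorem}\label{thm:slow}
Consider a Gilbert-Elliott channel that satisfies Assumption~\ref{as:channel}.
Let $\alpha,\beta\le1/2$ depend on $N$ in such a way that $\beta/\alpha$ is a positive constant and $N\alpha\to\infty$.
Then $\ln M^*-\ln M^{\rc}\to0$ for every $\epsilon\in(0,1)$ and every $s_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:slow}.
\end{IEEEproof}

The divergence of $N\alpha$ may be arbitrarily slow.
Consider the rare-transition regime of~\cite{HCP12}, with $N\alpha=\nu$ and $\beta/\alpha$ held fixed.
A diagonal argument turns Theorem~\ref{thm:slow} into
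\[
\lim_{\nu\to\infty}\ \limsup_{N\to\infty}\ \big(\ln M^*-\ln M^{\rc}\big)=0.
\]

\section{Conclusion}

For Markov-modulated binary symmetric channels that satisfy Assumptions~\ref{as:channel} and~\ref{as:chain}, the error probability of the random ensemble is asymptotically the fundamental limit, both at fixed error probability and between the critical rate and capacity.
In the nonlattice case, this determines the constant term of the maximal log code size and the prefactor of the minimal error probability.
The proof uses compactness and gives no rate for $\delta_K$.
An explicit rate, the exact limit with a bounded number of transitions, and the case of unknown states are not settled here.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Take counterexamples with $K\to\infty$ whose parameters converge in $\Theta$.
In each one, draw i.i.d.\ uniform indices $J_1,J_2,\ldots$ from $\{1,\ldots,K\}$ and i.i.d.\ uniform signs $e_1,e_2,\ldots$.
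Form the configuration that has the original weights $W_i$ and whose $k$th column is $(e_kD_{J_k},(e_kx_{iJ_k})_i)$.

Let $\mathcal A_i$ be the event that the first $T$ pairs $(e_kx_{iJ_k},e_kD_{J_k})$ lie in a given set.
The joint law of $W_i/a_i$ and $\one_{\mathcal A_i}$ does not depend on $i$, and these variables are independent of $(a_j)_j$.
The hypothesis on the weights therefore gives
\begin{equation}\label{eq:first}
\E\#\{i:W_i>t,\ \mathcal A_i\}\le\frac Bt\,\E\Big[\frac{W_1}{a_1}\one_{\mathcal A_1}\Big].
\end{equation}
In particular, (a) holds for each $K$, and $\E\Lambda\le B/(1-\delta)$.

View the points as a point measure on $(0,\infty]\times\{\pm1\}^{\mathbb N}$, with the vague topology.
The bounds above give tightness~\cite{Kallenberg}, so the configuration and $\Lambda$ converge jointly in law along a subsequence.
The number of points in an open set is lower semicontinuous.
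Hence (a) passes to the limit, and no weight is infinite.

Permutation invariance holds for each $K$.
Flips and the passage to the cavity are continuous maps.
For functions of the weights and the first $T$ columns, flip invariance and (c) hold exactly given that $J_1,\ldots,J_T$ are distinct.
Here we use that $\Lambda$ does not depend on the signs of the $D_k$.
The indices are distinct with probability tending to one, so (b) and (c) follow.

Under the law with density $W_1/a_1$, and given distinct indices, the sampled pairs are i.i.d.\ with law $q(d)(1+xd)/2$.
Let $\mathcal A_i$ say that their empirical law is farther than a fixed distance from this law.
By \eqref{eq:first} and Hoeffding's inequality, the expected number of such points with $W_i>t$ in the limit is exponentially small in $T$.
The Borel-Cantelli lemma gives (d).

Finally, $\{\bar n=0\}$ is an open set of configurations.
Its limiting probability is thus at most $\liminf_K\Pr(\max_iW_i<1)\le\E e^{-\Lambda}-\delta$.
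For continuous $g\ge0$ of compact support, lower semicontinuity gives
\[
\E[\bar n\,g(\Lambda)]\le\E\big[\#\{i:W_i>1-\delta\}\,g(\Lambda)\big]\le\E[\Lambda g(\Lambda)].
\]
This proves (e).

\section{Proof of Lemma~\ref{lem:four}}\label{app:four}

Choose a nonzero vector $\omega\in\mathbb R^{\mathcal D}$ orthogonal to the three functions $1$, $d$ and $\ln(1+d)$.
Let $f(d)$ be either $d^2$ or $\ln(1+md)$ with $m\in[-1,1]\setminus\{0,1\}$.
In both cases, $(1+d)^2f''(d)$ is strictly monotone on $(-1,1)$.

Consider a nontrivial linear combination of $1$, $d$, $\ln(1+d)$ and $f$.
Either it is a nonzero affine function, or its second derivative has at most one zero in $(-1,1)$.
By Rolle's theorem, it has at most three zeros there.
The four functions therefore form a basis of $\mathbb R^{\mathcal D}$, and $\sum_d\omega_df(d)\ne0$.

It follows that $\Psi$ has constant sign on $[-1,0)$ and on $(0,1)$.
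Near zero, $\Psi(m)=-\frac12m^2\sum_d\omega_dd^2+O(m^3)$ with a nonzero leading coefficient, so the two signs agree.
Replacing $\omega$ by $-\omega$ if necessary makes them positive.
The equalities $\Psi(0)=\Psi(1)=0$ are immediate.

\section{Proof of Lemma~\ref{lem:rc}}\label{app:rc}

For (i), suppose that $|z|\le A$.
For a fixed $H$ and large $N$, the Berry-Esseen theorem shows that $\imath-\vartheta$ lies in $(1,1+H]$ with conditional probability at least $(c_1H-c_2)/\sqrt N$, where $c_1>0$ and $c_2$ do not depend on $H$.
Choose $H>c_2/c_1$ and apply \eqref{eq:Lambda}.

For (ii), let $\rho=0$ and $Q_t=(1-\Lambda_t/M)^M$.
Equation \eqref{eq:Lambda} gives $\int_0^1(\Lambda_t-\Lambda_1)dt=\sqrt N\Pr(\imath\le\vartheta|\underline S)$.
Substituting this in \eqref{eq:rep}, we get
\begin{align}
&\sqrt N\big(P^{\rc}_{\mathrm e}(M)-\Pr(\imath\le\vartheta)\big)\nonumber\\
&=\E\Big[\Lambda_1+\int_0^1(Q_t-1)dt+\int_1^\infty(\Lambda_t-1+Q_t)dt\Big].\label{eq:rczero}
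\end{align}
The right side is bounded, because the last integrand lies between $0$ and $B^2/t^2$.
Next, write $M'=a'M$ and keep the normalization of the weights that belongs to $M$.
The derivation of \eqref{eq:rep} then gives
\[
P^{\rc}_{\mathrm e}(M')=\frac1{\sqrt N}\,\E\int_0^\infty\Big(\Lambda_t-\frac{1-Q_t^{a'}}{a'}\Big)dt.
\]
The integrand is nondecreasing in $a'$.
If $t\le2$ and $|z|\le A$, then $Q_t\le e^{-c}$ by (i), and the integrand grows by at least a positive constant between $a'=1$ and $a'=a$.

For (iii), we use Stone's local limit theorem~\cite{Stone}.
It states that a sum $\Sigma$ of $n$ i.i.d.\ centered nonlattice variables of finite variance $w$ satisfies $\sqrt n\Pr(y<\Sigma\le y+h)=h\,\mathrm n_w(y/\sqrt n)+o(1)$, uniformly in $y$, for each $h>0$.
Form $\lfloor cN\rfloor$ pairs, each made of one term of $\imath$ in state $\good$ and one in state $\bad$, with $c<1/4$ small.
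The pair sums are i.i.d.
They are nonlattice, since the tilt scales both log-likelihood ratios by the same factor.
Apply Stone's theorem to their total, and average over the remaining terms using the Berry-Esseen theorem.
For fixed $y$ and $h$, this gives
\[
\sqrt N\Pr(y<\imath-\vartheta\le y+h\,|\,\underline S)=h\,\mathrm n_{v_N}(z)+o(1).
\]
Now approximate the exponential in \eqref{eq:Lambda} by step functions.
The tail is controlled by the bound on unit intervals, and $\int_{\ln t}^\infty e^{-y}dy=1/t$ gives the claim.

\section{Proof of Expansion \eqref{eq:expansion}}\label{app:expansion}

Let $\rho=0$, and choose $M$ so that $\vartheta=NC-\sqrt{NV}\tau+y+o(1)$ for a fixed $y$.
Integration by parts shows that, for $c>0$,
\begin{align*}
&c+\int_0^1(e^{-c/t}-1)dt+\int_1^\infty\big(\tfrac ct-1+e^{-c/t}\big)dt\\
&\quad=c\,(\gamma+\ln c).
\end{align*}
The variable $z$ converges in law to a normal variable $Z$ with mean $-\sqrt V\tau$ and variance $v'$.
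By Lemma~\ref{lem:rc}(iii) and dominated convergence, the right side of \eqref{eq:rczero} tends to
\begin{align*}
&\E\big[\mathrm n_v(Z)\big(\gamma+\ln\mathrm n_v(Z)\big)\big]\\
&\quad=\frac{\mathrm n_1(\tau)}{\sqrt V}\Big(\gamma-\frac12\ln(2\pi v)-\frac{v\tau^2+v'}{2V}\Big).
\end{align*}

The information density is an additive functional of the finite, irreducible, aperiodic chain formed by the states and the crossover indicators.
Let $\hat p_s(\theta)$ be the characteristic function of a term in state $s$.
For $\theta\ne0$, the nonlattice condition makes $|\hat p_\good(\theta)|$ or $|\hat p_\bad(\theta)|$ less than one.
By irreducibility, the matrix with entries $P(s'|s)\hat p_{s'}(\theta)$ then has spectral radius less than one.
Under this condition, the first-order Edgeworth expansion for Markov chains holds~\cite{HP}.
With $\Phi$ the standard normal distribution function, it states that, uniformly in $x$,
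\begin{align*}
&\Pr\big(\imath\le NC+\sqrt{NV}x\big)=\Phi(x)\\
&\quad+\frac{\mathrm n_1(x)}{\sqrt{NV}}\Big(\frac{\kappa(1-x^2)}{6V}-b(s_0)\Big)+o(N^{-1/2}).
\end{align*}
Combining the last two displays with \eqref{eq:rczero} gives
\[
P^{\rc}_{\mathrm e}(M)=\epsilon+\frac{\mathrm n_1(\tau)}{\sqrt{NV}}\big(y-y^*+o(1)\big),
\]
where
\[
y^*=b(s_0)+\frac{\kappa(\tau^2-1)}{6V}+\frac12\ln(2\pi v)+\frac{v\tau^2+v'}{2V}-\gamma.
\]
Since $P^{\rc}_{\mathrm e}$ is nondecreasing and $\ln M=\vartheta+\frac12\ln N$, the quantity $\ln M^{\rc}$ has the expansion \eqref{eq:expansion}.

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Let $\sigma=\sqrt{N/\alpha}$, so that $\sqrt N\le\sigma=o(N)$.
The quantities $\imath$, $C_s$ and $z$ are taken at $\rho=0$.
The capacity $C=(\beta C_\good+\alpha C_\bad)/(\alpha+\beta)$ does not depend on $N$.
The variable $\imath$ has mean $NC+O(\sigma)$ and variance $O(\sigma^2)$.
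By Lemma~\ref{lem:rc}(ii), $\ln M^{\rc}=NC+O(\sigma)$, and we consider only sizes $M$ in this range.
Note that $z$ is an affine function of the occupation time $n_\good$, with slope of order $N^{-1/2}$.

We first localize the remainder in \eqref{eq:main}.
Since $\ln G_s(\rho)=-\rho C_s+O(\rho^2)$, the choice $\rho=\pm N^{-1/2}$ gives $\mathcal G_u=O(N^{-1/2})\,\E[e^{\pm z}|u]$.
Given a skeleton, $z-\E[z|u]$ is a sum of at most $N$ independent centered terms of size $O(N^{-1/2})$.
By Hoeffding's lemma, the better of the two signs gives $\mathcal G_u=O(N^{-1/2})\,e^{-|\E[z|u]|}$.
By Jensen's inequality, this is $O(N^{-1/2})\,\E[e^{-|z|}|u]$.
Averaging over skeletons, we find that every code satisfies
\begin{equation}\label{eq:local}
P_{\mathrm e}\ge P^{\rc}_{\mathrm e}-O(N^{-1/2})\,\E\big[\delta_Ke^{-|z|}\big].
\end{equation}

Next we estimate the law of $n_\good$.
Let $\mathrm B(k;n,p)$ denote binomial probabilities.
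For $s_0=\good$ and $j<N$, the occupation formula of~\cite{Pedler,HCP12} can be written as
\begin{align*}
\Pr(n_\good=j)=\sum_k\mathrm B(k;j,\alpha)\big[&\alpha\,\mathrm B(k;N-j-1,\beta)\\
&+\beta\,\mathrm B(k-1;N-j-1,\beta)\big].
\end{align*}
The case $s_0=\bad$ is symmetric.
One of the two binomial laws has variance of order $N\alpha$, so its probabilities are $O((N\alpha)^{-1/2})$.
Hence, from either initial state and uniformly in $j$,
\begin{equation}\label{eq:upperlocal}
\Pr(n_\good=j,\ \text{some transition occurs})=O(1/\sigma).
\end{equation}
If $j$ is within $O(\sigma)$ of $N\beta/(\alpha+\beta)$, the two binomial means differ by $O(\sqrt{N\alpha})$.
The local central limit theorem for binomial laws then gives $\Pr(n_\good=j)\ge c/\sigma$.
Consequently,
\begin{equation}\label{eq:lowerlocal}
\Pr(|z|\le1)\ge c'\sqrt N/\sigma.
\end{equation}

The pivotal times are the transitions from $\good$ to $\bad$ of the chain sampled at odd times, whose transition probabilities are of order $\alpha$.
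The number $K_1$ of those determined by the first half of the block thus tends to infinity in probability.
Fix $K_0$ and $0<j<N$.
If the second half contains a transition, condition on the first half and apply \eqref{eq:upperlocal} to the second.
Otherwise the first half contains a transition, and we apply \eqref{eq:upperlocal} to it.
Uniformly in $j$, this gives
\begin{align*}
&\Pr(n_\good=j,\ K<K_0)\\
&\quad\le O(1/\sigma)\big(\Pr(K_1<K_0)+e^{-cN\alpha}\big)=o(1/\sigma).
\end{align*}
Together with \eqref{eq:upperlocal} and $\delta_K\to0$, we get $\E[\delta_K\one\{n_\good=j\}]=o(1/\sigma)$ uniformly in $0<j<N$.
The values of $e^{-|z|}$ sum to $O(\sqrt N)$ over $j$.
At $j=0$ and $j=N$ they are at most $e^{-c\sqrt N}$, because $C_\bad<C<C_\good$.
The remainder in \eqref{eq:local} is therefore $o(1/\sigma)$.

By Lemma~\ref{lem:rc}(ii) and \eqref{eq:lowerlocal}, multiplying $M^{\rc}+1$ by any fixed $a>1$ raises $P^{\rc}_{\mathrm e}$ by at least a constant times $1/\sigma$.
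The proof concludes as for Theorem~\ref{thm:fixed}.

\begin{thebibliography}{99}

\bibitem{HCP12} F.~Hamidi-Sepehr, J.-F. Chamberland, and H.~D. Pfister, ``On the performance of random block codes over finite-state fading channels,'' arXiv:1202.0813, 2012.

\bibitem{HCP14} F.~Hamidi-Sepehr, J.-F. Chamberland, and H.~D. Pfister, ``On the performance of short block codes over finite-state channels in the rare-transition regime,'' arXiv:1403.7232, 2014.

\bibitem{Gilbert} E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, 1960.

\bibitem{Elliott} E.~O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol.~42, 1963.

\bibitem{HPC13} F.~Hamidi-Sepehr, H.~D. Pfister, and J.-F. Chamberland, ``Delay-sensitive communication over fading channel: Queueing behavior and code parameter selection,'' arXiv:1309.3307, 2013.

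\bibitem{Elias} P.~Elias, ``Coding for noisy channels,'' \emph{IRE Conv. Rec.}, part~4, 1955.

\bibitem{Dobrushin} R.~L. Dobrushin, ``Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix,'' \emph{Theory Probab. Appl.}, vol.~7, 1962.

\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``On exact asymptotics of the error probability in channel coding: Symmetric channels,'' arXiv:1908.11419, 2019.

\bibitem{Honda} J.~Honda, ``Exact asymptotics for the random coding error probability,'' arXiv:1506.03355, 2015.

\bibitem{PPV10} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{PPV11} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Dispersion of the Gilbert-Elliott channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

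\bibitem{Moulin} P.~Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' arXiv:1311.0181, 2013.

\bibitem{Taricco} G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.

\bibitem{HK} S.~Hoehner and G.~Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607, 2025.

\bibitem{RA} A.~Ruzmaikina and M.~Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol.~33, 2005.

\bibitem{AA} L.-P. Arguin and M.~Aizenman, ``On the structure of quasi-stationary competing particle systems,'' \emph{Ann. Probab.}, vol.~37, 2009.

\bibitem{Panchenko} D.~Panchenko, ``Spin glass models from the point of view of spin distributions,'' \emph{Ann. Probab.}, vol.~41, 2013.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

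\bibitem{Kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. Springer, 2002.

\bibitem{Stone} C.~Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{HP} L.~Herv\'e and F.~P\`ene, ``The Nagaev-Guivarc'h method via the Keller-Liverani theorem,'' \emph{Bull. Soc. Math. France}, vol.~138, 2010.

\bibitem{Pedler} P.~J. Pedler, ``Occupation times for two state Markov chains,'' \emph{J. Appl. Probab.}, vol.~8, 1971.

\end{thebibliography}

\end{document}
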